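# A SHORT CONVERGENCE PROOF AND A COUNTEREXAMPLE FOR THE JACOBIAN SMOOTHING INEXACT NEWTON METHOD FOR NCP WITH UNIFORM P-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence analysis of the Jacobian smoothing inexact Newton method for complementarity problems with a continuously differentiable uniform P-function. For any summable line-search tolerances, the whole sequence of iterates converges to the solution. With the forcing terms of An, Mo and Liu, the rate is q-superlinear if the solution is nondegenerate or the forcing terms are small enough. Rapajić (2010) asserts this rate without either restriction. That assertion is false: with the parameters used in that paper, every such problem with a degenerate solution admits a run that converges only linearly. Capping the forcing terms by the residual norm restores the rate.

*AMS Mathematics Subject Classification (2000):* 65H10; 90C33

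*Key words and phrases:* Nonlinear complementarity problems, inexact Newton method, Jacobian smoothing, forcing terms, degenerate solutions

## 1. Introduction

A nonlinear complementarity problem (NCP) can be written as a nonsmooth system $\Phi(x)=0$ by means of the Fischer–Burmeister function [6]. Jacobian smoothing methods keep $\Phi$ on the right-hand side of the Newton equation and take the matrix from a smooth approximation of $\Phi$ (see Chen et al. [3], Kanzow, Pieper [8]).

For large problems the Newton equation is solved only up to a relative residual, bounded by the forcing term (see Dembo et al. [4], Martínez, Qi [11]). Krejić, Rapajić [9] introduced an inexact Jacobian smoothing method, called JSIN, with a nonmonotone line search of the kind used by Li, Fukushima [10]. Rapajić [14] equipped it with the forcing terms of An et al. [1], which depend on the ratio of actual to predicted reduction. For uniform P-functions, Theorem 3.2 of [14] asserts global convergence. Theorem 3.3, the main result there, adds q-superlinear convergence.

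In this paper we prove global convergence in a stronger form. **The superlinear rate cannot be proved as stated in [14], because it is false.** It already fails for $n=1$, $F(x)=x$. For continuously differentiable uniform P-functions and summable line-search tolerances we obtain the following.

- Every infinite run converges to the unique solution (Theorem 3.1).
- The rate claimed in [14] holds if the solution is nondegenerate or the forcing terms are small enough. It also holds for any forcing terms tending to zero (Theorem 3.2).
- With the parameters of [14], the claimed rate fails for some run whenever the solution is degenerate (Theorem 4.1). Nondegeneracy is therefore exactly the missing hypothesis on $F$.

The proof in [14] imports the global theorem and two further arguments from [9], quotes six lemmas, and works along subsequences. Our convergence proofs quote no result. One inequality in the plane, (2.5) below, gives uniqueness, bounded level sets, an error bound and a uniform bound on the inverse Jacobians. Convergence of the whole sequence is proved first, after which the rate takes a few lines. The special line-search tolerances and the nonsingularity hypothesis of [14] are not needed.

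Several ingredients are known. Lemma 2.1(i) is in the spirit of the error bounds of Mathias, Pang [12]. The truncation in Lemma 2.1(ii) is that of Facchinei, Soares [5], and Lemma 2.2 is the usual semismoothness estimate (see Qi, Sun [13]). The line-search argument is standard, the induction on full steps follows [3, 8], and the treatment of the reduction ratio in the smooth case follows [1]. The closest earlier work is [9], which we know through its description in [14].

Section 2 contains two elementary lemmas, Section 3 the algorithm and its convergence, and Section 4 the counterexamples.

## 2. Preliminaries

Throughout, $F:R^n\to R^n$ is continuously differentiable and vector norms are Euclidean. The NCP asks for $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0 .$$
Put $z_i(x)=(x_i,F_i(x))^\top$ and $\mathbf 1=(1,1)^\top$. For $z\in R^2$ and $\mu\ge0$ let
$$\phi_\mu(z)=\sqrt{\|z\|^2+2\mu}-\mathbf 1^\top z$$
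(see [6, 7]). Let $\Phi_\mu(x)$ be the vector with components $\phi_\mu(z_i(x))$, and let $\Psi_\mu=\frac12\|\Phi_\mu\|^2$. We omit the subscript when $\mu=0$, and write $\Phi_i(x)=\phi(z_i(x))$.

The solutions of the NCP are the zeros of $\Phi$. A solution $x^*$ is *degenerate* if $z_i(x^*)=0$ for some $i$, and *nondegenerate* otherwise. Clearly
$$\|\Phi_\mu(x)-\Phi(x)\|\le\sqrt{2n\mu}.\tag{2.1}$$

All matrices that we need have rows of the form
$$(u_i-\mathbf 1)^\top z_i'(x),\qquad \|u_i\|\le1,\quad i=1,\dots,n.\tag{2.2}$$
For $\mu>0$, the Jacobian $\Phi_\mu'(x)$ corresponds to $u_i=z_i(x)/\sqrt{\|z_i(x)\|^2+2\mu}$. The C-subdifferential $\partial_C\Phi(x)$ is the compact set of matrices (2.2) with $u_i^\top z_i(x)=\|z_i(x)\|$ for all $i$.

The algorithm uses a *threshold* $\bar\mu(x,\delta)>0$, defined for $\Phi(x)\ne0$ and $\delta>0$. It may be any function such that
$$\operatorname{dist}(\Phi_\mu'(x),\partial_C\Phi(x))\le\delta\quad\text{for }0<\mu\le\bar\mu(x,\delta).\tag{2.3}$$
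The explicit choice of [8] arises as follows. Let $a=\min\|z_i(x)\|^2$ and $b=\max\|z_i(x)^\top z_i'(x)\|$, both over the indices with $z_i(x)\ne0$. Take the $V\in\partial_C\Phi(x)$ with $u_i=0$ at the other indices. Each row of $\Phi_\mu'(x)-V$ has squared norm at most $b^2\big(\frac1a-\frac1{a+2\mu}\big)$. This is at most $\delta^2/n$ as long as $2\mu(nb^2-\delta^2a)\le\delta^2a^2$.

**Definition 2.1.** *$F$ is a uniform P-function if there is $c>0$ such that, for all $x,y\in R^n$, some index $i$ satisfies*
$$(x_i-y_i)(F_i(x)-F_i(y))\ge c\|x-y\|^2.\tag{2.4}$$

**Lemma 2.1.** *Let $F$ be a uniform P-function.*

*(i) For every open ball $B$ there is $m>0$ such that*
$$\|\Phi(x)-\Phi(y)\|\ge m\|x-y\|,\qquad \|Ws\|\ge m\|s\|$$
*for all $x,y\in B$, all $s\in R^n$ and every matrix $W$ with rows (2.2).*

*(ii) $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* If $\|u\|\le1$, the entries of $\mathbf 1-u$ are nonnegative and their sum is at least $2-\sqrt2>\frac12$. Hence
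$$|(u-\mathbf 1)^\top w|\ge\tfrac12\min\{|w_1|,|w_2|\}\quad\text{whenever }w_1w_2>0.\tag{2.5}$$
Given $x\ne y$, take $i$ from (2.4) and put $w=z_i(x)-z_i(y)$, so that $w_1w_2\ge c\|x-y\|^2$. We have
$$\Phi_i(x)-\Phi_i(y)=(u-\mathbf 1)^\top w,\qquad u=\frac{z_i(x)+z_i(y)}{\|z_i(x)\|+\|z_i(y)\|},$$
and therefore
$$\|\Phi(x)-\Phi(y)\|\ge\tfrac12\min\{|w_1|,|w_2|\}.\tag{2.6}$$

(i) Let $L\ge1$ be a Lipschitz constant of $F$ on $B$. Both $|w_1|$ and $|w_2|$ are at most $L\|x-y\|$, so both are at least $(c/L)\|x-y\|$. The first inequality follows with $m=c/(2L)$.

For the second, apply (2.4) to $x+\lambda s$ and $x$, and let $\lambda\downarrow0$. For some $i$, the vector $w=z_i'(x)s$ satisfies $w_1w_2\ge c\|s\|^2$. Its entries are at most $L\|s\|$ in absolute value, so (2.5) gives $|(Ws)_i|\ge m\|s\|$.

(ii) Suppose that $\|x^l\|\to\infty$ while $\Phi(x^l)$ stays bounded. On a subsequence, each coordinate either is bounded or tends to infinity in absolute value. Replace the coordinates of the second kind by zero to get a bounded sequence $y^l$.

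For the pair $x^l,y^l$ we have $w_1\ne0$, so the index $i$ is of the second kind and $|w_1|\to\infty$. Also $|w_2|\ge c\|x^l-y^l\|\to\infty$. This contradicts (2.6). □

**Lemma 2.2.** *Let $\Phi(x^*)=0$. As $x\to x^*$, uniformly in $V\in\partial_C\Phi(x)$,*
$$\|\Phi(x)-V(x-x^*)\|=o(\|x-x^*\|).$$

*Proof.* If $z_i(x^*)\ne0$, then $\Phi_i$ is continuously differentiable near $x^*$ and the $i$th row of $V$ is $\Phi_i'(x)$, so the $i$th component is $o(\|x-x^*\|)$. If $z_i(x^*)=0$, we use $\Phi_i(x)=(u_i-\mathbf 1)^\top z_i(x)$. The $i$th component is then
$$(u_i-\mathbf 1)^\top\big[z_i(x)-z_i'(x)(x-x^*)\big]=o(\|x-x^*\|).\qquad\square$$

## 3. The algorithm and convergence results

We restate the algorithm of [9, 14] with stopping tolerance zero. It stops on reaching a solution, and we consider only infinite runs. We abbreviate
$$\nu=\sigma(1-\theta),\qquad T=\frac{1-\alpha}{1+\alpha}-\nu(1+\alpha),\qquad J_k=\Phi_{\mu_k}'(x^k),\qquad e_k=\sqrt{2n\mu_k}.$$

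**Algorithm JSIN**

**S0:** Choose $\sigma,\alpha,\bar\xi\in(0,1)$, $\theta\in[0,1)$, $\gamma>0$, $0<\tau_{\min}<\tau_{\max}<1$, $0\le t<T$ and $x^0\in R^n$. The forcing terms must satisfy $0\le t_k\le t$. The tolerances must satisfy $\eta_k>0$ and $\sum_k\eta_k<\infty$. Set $\beta_0=\|\Phi(x^0)\|$, $\mu_0=(\alpha\beta_0)^2/(8n)$ and $k=0$.

**S1:** Stop if $\Phi(x^k)=0$.

**S2:** Find $s^k$ with
$$J_ks^k=-\Phi(x^k)+\bar r^k,\qquad\|\bar r^k\|\le t_k\|\Phi(x^k)\|.\tag{3.1}$$

**S3:** Starting from $\lambda=1$, multiply $\lambda$ by factors in $[\tau_{\min},\tau_{\max}]$ until
$$\Psi_{\mu_k}(x^k+\lambda s^k)\le(1-\nu\lambda)^2\Psi_{\mu_k}(x^k)+\eta_k.\tag{3.2}$$
Set $\alpha_k=\lambda$ and $x^{k+1}=x^k+\alpha_ks^k$.

**S4:** If
$$\|\Phi(x^{k+1})\|\le\max\Big\{\bar\xi\beta_k,\ \tfrac1\alpha\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\Big\},\tag{3.3}$$
set $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose
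$$0<\mu_{k+1}\le\min\Big\{\frac{(\alpha\beta_{k+1})^2}{8n},\ \frac{\mu_k}4,\ \frac{\mu_k^2}{\|\Phi_{\mu_k}(x^{k+1})\|^2},\ \bar\mu(x^{k+1},\gamma\beta_{k+1})\Big\}.$$
Otherwise set $\beta_{k+1}=\beta_k$ and $\mu_{k+1}=\mu_k$.

**S5:** Increase $k$ by one and go to S1.

For a uniform P-function, S2 is solvable by Lemma 2.1(i). Step S3 terminates because $\eta_k>0$.

The forcing terms of [1, 14] are defined as follows. Choose $0<t_0<T$ and $0<p_1<p_2<p_3<T$ with $\frac{1-T}2<p_1<\frac12$, and put
$$r_k=\frac{\|\Phi(x^k)\|-\|\Phi(x^k+s^k)\|}{\|\Phi(x^k)\|-\|\bar r^k\|},\qquad
t_{k+1}=\begin{cases}1-2p_1,&r_k<p_1,\\ t_k,&p_1\le r_k<p_2,\\ 0.8\,t_k,&p_2\le r_k<p_3,\\ 0.5\,t_k,&p_3\le r_k.\end{cases}\tag{3.4}$$
They satisfy S0 with $t=\max\{t_0,1-2p_1\}<T$. Theorem 3.3 of [14] also uses the tolerances
$$\eta_k=\tfrac12(2-\nu)^2e_k^2+(2-\nu)(1-\nu)\,e_k\|\Phi_{\mu_k}(x^k)\|.\tag{3.5}$$
It asserts the following.

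> **Claim** ([14], Theorem 3.3). Let $F$ be a uniform P-function, and let $\{x^k\}$ be generated by JSIN with (3.4) and (3.5). Let $x^*$ be an accumulation point at which all elements of $\partial_C\Phi(x^*)$ are nonsingular. Then $x^*$ solves the NCP and $x^k\to x^*$ q-superlinearly.

By Lemma 2.1(i), the nonsingularity hypothesis always holds.

Let $K$ consist of $0$ and all indices $k+1$ for which (3.3) holds. Steps S0 and S4 alone imply, for all $k$,
$$e_k\le\tfrac\alpha2\beta_k,\qquad\|\Phi(x^k)\|\ge\bar\xi\beta_k,\qquad\|\Phi_{\mu_k}(x^k)-\Phi(x^k)\|\le\alpha\|\Phi(x^k)\|.\tag{3.6}$$
Indeed, the first inequality is imposed whenever $\mu_k$ and $\beta_k$ are set. The other two follow from (2.1) and $\|\Phi(x^k)\|=\beta_k$ if $k\in K$, and from the failure of (3.3) if $k\notin K$.

**Theorem 3.1.** *Let $F$ be a uniform P-function, and let $\{x^k\}$ be generated by JSIN with any forcing terms and tolerances allowed in S0. Then $K$ is infinite, $\beta_k\to0$, $\mu_k\to0$, and $\{x^k\}$ converges to the unique solution $x^*$ of the NCP.*

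*Proof.* Given $k$, let $j$ be the largest element of $K$ with $j\le k$. The smoothing parameter is constant from $j$ to $k$, so (3.2) gives
$$\Psi_{\mu_j}(x^k)\le\Psi_{\mu_j}(x^j)+\sum_{l\ge j}\eta_l.$$
Take square roots and use (2.1) twice. Since $2e_j\le\beta_j$, we get
$$\|\Phi(x^k)\|\le2\beta_j+\Big(2\sum_{l\ge j}\eta_l\Big)^{1/2}.\tag{3.7}$$
By (3.3) and (3.6), each update multiplies $\beta_k$ by at most $\max\{\bar\xi,\frac12\}<1$. Thus $\Phi(x^k)$ is bounded. By Lemma 2.1 and (3.1), so are $x^k$ and $s^k$.

Suppose that $K$ is finite, so that $\mu_k=\mu$ and $\beta_k=\beta$ for all large $k$. For such $k$ write $f=\Phi(x^k)$ and $g=\Phi_\mu(x^k)$. By (3.6), $g^\top f\ge(1-\alpha)\|f\|^2$ and $\|g\|\le(1+\alpha)\|f\|$. Hence
$$\begin{aligned}\nabla\Psi_\mu(x^k)^\top s^k+2\nu\Psi_\mu(x^k)&=-g^\top f+g^\top\bar r^k+\nu\|g\|^2\\&\le\big[-(1-\alpha)+t(1+\alpha)+\nu(1+\alpha)^2\big]\|f\|^2\\&=-(1+\alpha)(T-t)\|f\|^2\ \le\ -(T-t)(\bar\xi\beta)^2.\end{aligned}$$
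The last bound is a negative constant, and $\nabla\Psi_\mu$ is uniformly continuous on bounded sets. So there is $\bar\lambda\in(0,1]$, independent of $k$, such that
$$\Psi_\mu(x^k+\lambda s^k)\le(1-2\nu\lambda)\Psi_\mu(x^k)\quad\text{for }0<\lambda\le\bar\lambda.$$
Every such $\lambda$ passes (3.2). Therefore $\alpha_k\ge\tau_{\min}\bar\lambda$, and
$$\Psi_\mu(x^{k+1})\le(1-\nu\tau_{\min}\bar\lambda)^2\Psi_\mu(x^k)+\eta_k.$$
Taking upper limits gives $\Psi_\mu(x^k)\to0$. This contradicts $\|g\|\ge(1-\alpha)\|f\|\ge(1-\alpha)\bar\xi\beta$.

Thus $K$ is infinite, and so $\beta_k\to0$ and $\mu_k\to0$. Now (3.7) gives $\Phi(x^k)\to0$. Every accumulation point of the bounded sequence $\{x^k\}$ is a zero of $\Phi$, and by Lemma 2.1(i) there is at most one zero. □

A zero of $\Phi$ is a stationary point of $\Psi$. Hence Theorem 3.1 contains Theorems 3.1 and 3.2 of [14], and all of the Claim except the rate.

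**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\alpha_k=1$ for all large $k$ and $x^k\to x^*$ q-superlinearly in each of the following cases:*

*(a) $t_k\to0$;*

*(b) the forcing terms are given by (3.4) and $x^*$ is nondegenerate;*

*(c) the forcing terms are given by (3.4) and $\max\{t_0,1-2p_1\}\le t^*$, where $t^*>0$ depends only on $F$, $\bar\xi$ and $T$.*

*Proof.* Let $B$ be the open unit ball about $x^*$. Take $m$ from Lemma 2.1(i), and let $\ell$ be a Lipschitz constant of $\Phi$ on $B$. Put
$$q=\min\{\bar\xi,\,T,\,1-T\},\qquad t^*=\frac{mq}{2\ell}.$$
By Theorem 3.1 and Lemma 2.1(i), $\|s^k\|=O(\|\Phi(x^k)\|)\to0$. For large $k$, both $x^k$ and $x^k+s^k$ therefore lie in $B$, and
$$m\|x^k-x^*\|\le\|\Phi(x^k)\|\le\ell\|x^k-x^*\|.$$

In case (b), $\Phi$ is continuously differentiable near $x^*$ and $J_k\to\Phi'(x^*)$. Hence
$$\Phi(x^k+s^k)=\Phi(x^k)+J_ks^k+o(\|s^k\|)=\bar r^k+o(\|\Phi(x^k)\|).$$
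The denominator of $r_k$ is at least $(1-t)\|\Phi(x^k)\|$, so $r_k\to1$. Eventually $t_k$ is halved at every step, and (b) reduces to (a). In all cases, then, $t_k\le t^*$ for large $k$.

For $k\in K$, $k\ge1$, step S4 and (2.3) provide $V_k\in\partial_C\Phi(x^k)$ with $\|J_k-V_k\|\le\gamma\beta_k\to0$. By (3.1),
$$J_k(x^k+s^k-x^*)=\bar r^k-\big[\Phi(x^k)-V_k(x^k-x^*)\big]+(J_k-V_k)(x^k-x^*).$$
Lemmas 2.1 and 2.2 now give
$$m\|x^k+s^k-x^*\|\le(t_k+o(1))\|\Phi(x^k)\|\qquad(k\in K,\ k\to\infty).\tag{3.8}$$
By the choice of $t^*$, for all large $k\in K$,
$$\|\Phi(x^k+s^k)\|\le q\|\Phi(x^k)\|=q\beta_k.\tag{3.9}$$
Since $q\le T\le1-\alpha-\nu$ and $e_k\le\frac\alpha2\beta_k$, it follows from (2.1) that
$$\|\Phi_{\mu_k}(x^k+s^k)\|\le(1-\nu-\tfrac\alpha2)\beta_k\le(1-\nu)(1-\tfrac\alpha2)\beta_k\le(1-\nu)\|\Phi_{\mu_k}(x^k)\|.$$
So $\alpha_k=1$. Since $q\le\bar\xi$, (3.9) also gives $k+1\in K$. The set $K$ is infinite, so by induction every large $k$ belongs to $K$ and has $\alpha_k=1$.

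In case (c), (3.9) yields $r_k\ge1-q\ge T>p_3$ for large $k$, so $t_k\to0$ here too. In all cases (3.8) now reads $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. □

**Corollary 3.1.** *Let $F$ be a uniform P-function. If JSIN is run with the forcing terms $\min\{t_k,\|\Phi(x^k)\|\}$, where $t_k$ is given by (3.4), then $x^k\to x^*$ q-superlinearly, whether or not $x^*$ is degenerate.*

*Proof.* These forcing terms lie in $[0,t]$ and tend to zero by Theorem 3.1. Apply Theorem 3.2(a). □

## 4. Counterexamples

Throughout this section we use (3.4), (3.5) and the parameters of the experiments in [14]:
$$\sigma=10^{-4},\quad\alpha=0.1,\quad\bar\xi=0.5,\quad\theta=0.8,\quad(p_1,p_2,p_3)=(0.1,\,0.4,\,0.7).$$
We take $t_0=0.8$. The values of $\gamma$, $\tau_{\min}$ and $\tau_{\max}$ play no role. Here $\nu=2\cdot10^{-5}$ and $T=0.818\ldots$, so these choices are admissible. The examples use the freedom allowed by (3.1), as does the Claim. They say nothing about any particular linear solver.

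With (3.5), the test (3.2) for $\lambda=1$ is equivalent to
$$\|\Phi_{\mu_k}(x^k+s^k)\|\le(1-\nu)\|\Phi_{\mu_k}(x^k)\|+(2-\nu)e_k.\tag{4.1}$$
By (3.6),
$$e_k\le0.1\,\|\Phi(x^k)\|.\tag{4.2}$$
We also need that, for $z\in R^2$, $\mu>0$ and $N=\sqrt{\|z\|^2+2\mu}$,
$$0\le\phi(z)-\nabla\phi_\mu(z)^\top z=\frac{\|z\|}N\,(N-\|z\|)\le\sqrt{2\mu}.\tag{4.3}$$

**Lemma 4.1.** *Let $\{x^k\}$ be a sequence with $\Phi(x^k)\ne0$. Define $\beta_k,\mu_k$ along it by S0 and S4, with any permitted choices. Put*
$$s^k=x^{k+1}-x^k,\qquad\bar r^k=\Phi(x^k)+J_ks^k,\qquad q_k=\|\Phi(x^{k+1})\|/\|\Phi(x^k)\|.$$
*Suppose that $\|\bar r^k\|\le0.4\|\Phi(x^k)\|$ and $q_k\le0.98$ for all $k$, and that $q_k\ge0.96$ for even $k$. Then $\{x^k\}$ is a run of JSIN with (3.4) and (3.5). In particular, $\sum\eta_k<\infty$.*

*Proof.* For even $k$ we have $r_k\le0.04/0.6<p_1$, so $t_{k+1}=0.8$ and $t_{k+2}\ge0.4$. Thus $t_k\ge0.4$ for all $k$, and (3.1) holds. Since $q_k\le1-\nu$, (2.1) gives (4.1), so each full step is accepted. Finally, (4.2) gives $\eta_k=O(\|\Phi(x^k)\|^2)=O(0.98^{2k})$. □

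**Example 4.1.** Let $n=1$ and $F(x)=x$. This is a uniform P-function, with $\Phi(x)=\sqrt2|x|-2x$ and $x^*=0$. Take
$$x^k=(-1/6)^k,\qquad s^k=-\tfrac76x^k.$$
Then $q_k=(3+2\sqrt2)/6=0.971\ldots$ for even $k$, and $q_k=(3-2\sqrt2)/6$ for odd $k$. Since $F$ is linear, (4.3) gives $|\Phi(x^k)-J_kx^k|\le e_k$. By (4.2),
$$|\bar r^k|=\Big|-\tfrac16\Phi(x^k)+\tfrac76\big(\Phi(x^k)-J_kx^k\big)\Big|\le\tfrac{17}{60}|\Phi(x^k)|.$$
By Lemma 4.1, all hypotheses of the Claim hold. The convergence is only linear, so the Claim is false.

The faulty step in [14] is equation (3.18) there, which states that
$$\|\Phi(x^k+s^k)-\Phi(x^k)-V_ks^k\|=o(\|s^k\|),\qquad V_k\in\partial_C\Phi(x^k).$$
Semismoothness compares $x^k$ with $x^*$, as in Lemma 2.2, and does not compare $x^k$ with $x^k+s^k$. In Example 4.1 every step crosses the kink of $\Phi$, and the left-hand side equals $\frac{2\sqrt2}7|s^k|$.

The same failure occurs at every degenerate solution.

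**Theorem 4.1.** *Let $F$ be a uniform P-function whose NCP has a degenerate solution $x^*$. With the parameters of this section, there is a run of JSIN that satisfies all hypotheses of the Claim and has*
$$\|x^{k+1}-x^*\|=\tau\|x^k-x^*\|>0\quad\text{for all }k,$$
*with a constant $\tau\in(0,\frac16)$.*

*Proof.* Let $H(d)=\lim_{\lambda\downarrow0}\Phi(x^*+\lambda d)/\lambda$. Its $i$th component is $\phi(z_i'(x^*)d)$ if $z_i(x^*)=0$, and $\Phi_i'(x^*)d$ otherwise. So $H$ is continuous. By Lemma 2.1(i), $\|H(d)-H(d')\|\ge m\|d-d'\|$, so $H$ is injective and has closed range. A continuous injective map $R^n\to R^n$ has open range (invariance of domain [2]). Hence $H$ is onto.

Fix $j$ with $z_j(x^*)=0$, and choose $d$ so that $-H(d)$ is the $j$th unit vector. For $w=z_j'(x^*)d$ we have $1=\mathbf 1^\top w-\|w\|\le(\sqrt2-1)\|w\|$. Therefore
$$\kappa:=\|H(-d)\|\ge\phi(-w)=2\|w\|+1\ge3+2\sqrt2.$$
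Put $\tau=0.97/\kappa<\frac16$ and
$$x^k=x^*+\epsilon(-\tau)^kd.$$
All limits below are taken as $\epsilon\downarrow0$ and are uniform in $k$. By the definition of $H$, $q_k\to\tau\kappa=0.97$ for even $k$, and $q_k\to\tau/\kappa<0.03$ for odd $k$.

Consider the $i$th component of $\Phi(x^k)-J_k(x^k-x^*)$, and note that $\mu_k\le\mu_0\to0$. If $z_i(x^*)\ne0$, the $i$th row of $J_k$ tends to $\Phi_i'(x^*)$, so this component is $o(\|x^k-x^*\|)$. If $z_i(x^*)=0$, then $z_i'(x^k)(x^k-x^*)=z_i(x^k)+o(\|x^k-x^*\|)$, so (4.3) bounds its absolute value by $\sqrt{2\mu_k}+o(\|x^k-x^*\|)$. By (4.2) and Lemma 2.1(i),
$$\|\Phi(x^k)-J_k(x^k-x^*)\|\le(0.1+o(1))\|\Phi(x^k)\|.$$
Since $s^k=-(1+\tau)(x^k-x^*)$, we obtain
$$\|\bar r^k\|\le\big(\tau+0.1(1+\tau)+o(1)\big)\|\Phi(x^k)\|\le0.4\|\Phi(x^k)\|$$
for small $\epsilon$. Lemma 4.1 applies. □

By Theorems 3.2(b) and 4.1, the Claim holds for a given uniform P-function, for all admissible parameters and runs, if and only if the solution is nondegenerate.

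We have treated $\sum\eta_k<\infty$ as a hypothesis, as S0 requires. The last example shows that (3.5) does not imply it, and that it cannot be dropped even when the solution is nondegenerate.

**Example 4.2.** Let $n=1$ and
$$F(x)=-1+\tfrac53x-\tfrac{12}{5\pi}\sin\tfrac{2\pi x}3.$$
Since $F'\ge\frac1{15}$, this is a uniform P-function. We have $F(0)=-1$ and $F(3)=4$, so the solution lies in $(0,3)$ and is nondegenerate. Also $\Phi(0)=2$ and $\Phi(3)=-2$.

Starting at $x^0=0$ gives $\mu_0=0.005$ and $e_0=0.1$. Then $\Phi_{\mu_0}'(0)=-1.133\ldots$ and $\Phi_{\mu_0}'(3)=-0.413\ldots$. The steps $0\to3$ and $3\to0$ have residuals $-1.39\ldots$ and $-0.75\ldots$, so both satisfy (3.1) with $t_k=0.8$.

At both points $|\Phi_{\mu_0}-\Phi|<0.005$. Hence (4.1) holds and (3.3) fails. Moreover $r_k=0$, so $t_{k+1}=0.8$. The sequence $0,3,0,3,\dots$ thus obeys S1–S5 with (3.4) and (3.5), but $\sum\eta_k=\infty$ and neither accumulation point is a solution.

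In view of Theorems 3.1 and 3.2, this difficulty is avoided by replacing (3.5) with any positive summable sequence fixed in advance.
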